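# Multi-point Feedback on Hard Constraints: The Minimax Violation with $k$ Probes Is $\widetilde\Theta(d^2/k^{3/2})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization in dimension $d$ with time-varying hard constraints, when the learner sees each loss and each constraint only at its decision and at $k$ further points. We ask how much an additional point reduces the cumulative hard constraint violation $\sum_t\max\{g_t(x_t),0\}$. For every $2\le k\le d$, we give an algorithm with violation $\widetilde O(d^2/k^{3/2})$, where $\widetilde O$ hides powers of $\log(dT)$. Its regret is $O(\sqrt{dT/k})$ for convex losses and $O((d/k)\log T)$ for strongly convex losses. We also prove that every algorithm has violation $\Omega(d^2/k^{3/2})$ once $T\ge d^3/k^2$, even for affine constraints and zero losses. Thus $k$ probes divide the minimax violation by $k^{3/2}$, although they divide the minimax regret only by $\sqrt k$. The algorithm is not computationally efficient.

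## 1 Introduction

Bandit Convex Optimization (BCO) with constraints is a game of $T$ rounds on a convex set $\mathcal X\subseteq\mathbb R^d$. In round $t$ the learner picks $x_t\in\mathcal X$, pays a convex loss $f_t(x_t)$, and should satisfy a convex constraint $g_t(x_t)\le0$. Neither function is known in advance. The learner is judged by its regret and by its cumulative *hard* constraint violation, in which slack in one round does not compensate for a violation in another.

Hikima (2023) studied this game with multi-point feedback. There the loss is probed at two points near $x_t$, while the constraint is revealed in full. The stated bounds include regret $O(d^2\sqrt T)$ with violation $O(d^2T^{3/4})$. Probing the constraint as well is left for future work.

Once the constraint is probed, the number of probes becomes a resource for safety, and it is natural to ask for the exchange rate. *How does the smallest possible violation depend on the number $k$ of probes?*

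Averaging $k$ gradient estimates divides their variance by $k$, so one might expect a gain of $\sqrt k$, or at best $k$. We show that the gain is $k^{3/2}$.

The following heuristic explains the exponent. Suppose the constraints are violated by about $\epsilon$ and have gradients $a_t$. Learning the mean of $a_t$ takes $d/(k\epsilon^2)$ rounds. However, a point that satisfies *every* constraint also restricts how $a_t$ can fluctuate, and $k$ probes reveal $k^2$ entries of $a_ta_t^\top$. Learning these fluctuations takes $d^3/k^2$ rounds. The two times agree at $\epsilon=\sqrt k/d$, where the total violation is $d^2/k^{3/2}$.

### 1.1 Related work

Hard violation was introduced by Yuan and Lamperski (2018). For revealed time-varying constraints and $O(\sqrt T)$ regret, Guo et al. (2022) obtain violation $O(T^{3/4})$, and Sinha and Vaze (2024) obtain $O(\sqrt T\log T)$. In fixed dimension, Sarkar and Sinha (2026) obtain $O(\sqrt T)$, and $O(\log T)$ for strongly convex losses. Sarkar and Chakrabartty (2026) make the dependence on $d$ polynomial. Balasundaram et al. (2026) go below $\sqrt T$ in the plane.

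Without losses, and with full gradients of the constraints, the problem reduces to a cutting-plane game (Gollapudi et al., 2021). Paes Leme et al. (2022) obtain $O(d\log T)$ by playing the mean of a density. The optimal rate $\Theta(\sqrt d)$ is due to Sakaue (2026), who uses multiscale matrix weights, and Gupta et al. (2026) attain it efficiently. This corresponds to our endpoint $k=d$.

Without constraints, multi-point feedback goes back to Agarwal et al. (2010). The optimal regret is of order $\sqrt{dT/k}$ (Duchi et al., 2015; Shamir, 2017). Hutchinson and Alizadeh (2024) use $d+1$ points for a fixed smooth, strongly convex constraint.

The closest work to our lower bound is that of Rajaraman and Han (2026) on noisy one-point BCO. From it we take the idea of hiding a target behind a random linear map and tracking a partial trace of the posterior Fisher information. Our values are exact and arrive $k+1$ at a time, which calls for a different instance and a matrix Hardy inequality.

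**Table 1.** Bounds for convex losses and time-varying constraints.

| Reference | Loss feedback | Constraint feedback | Regret | Violation |
|---|---|---|---|---|
| Guo et al. (2022) | gradient | full | $O(\sqrt T)$ | $O(T^{3/4})$ |
| Hikima (2023) | two probes | full | $O(d^2\sqrt T)$ | $O(d^2T^{3/4})$ |
| Sinha and Vaze (2024) | gradient | value, gradient | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
| Sakaue (2026); Gupta et al. (2026) | no losses | value, gradient | n/a | $O(\sqrt d)$ |
| **Theorem 1** | $k$ probes | $k$ probes | $O(\sqrt{dT/k})$ | $\widetilde O(d^2/k^{3/2})$ |
| **Theorem 3** ($T\ge d^3/k^2$) | any | $k$ probes | any | $\Omega(d^2/k^{3/2})$ |

### 1.2 Contribution

We determine the minimax violation, up to logarithmic factors, for all $2\le k\le d$. The upper bound holds together with optimal regret for convex losses (Theorem 1) and logarithmic regret for strongly convex losses (Theorem 2). Theorem 3 is the matching lower bound.

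The main new tool is an unbiased estimator of a nonlinear function of the constraint's gradient. It is written as a path integral along a sequence of posterior means, so that its noise can be charged scale by scale.

### 1.3 Organization

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 contains the analysis, and Section 5 lists open questions. The appendices prove the auxiliary inequalities and the lower bound.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $[z]_+=\max\{z,0\}$, and $[T]=\{1,\dots,T\}$. The map $\operatorname{clip}$ is the projection onto $[-1,1]$. A distribution $q$ has mean $\mu(q)$, and $\mathbf 1_y$ is the point mass at $y$. The letters $c,C$ denote positive absolute constants. Throughout,
$$2\le k\le d,\qquad m=\lfloor k/2\rfloor,\qquad n=d/m\ge2 .$$

### 2.2 Assumptions

**Assumption 1 (Domain).** $\mathcal X$ is compact and convex, has diameter $1$, and contains a ball of radius $\rho>0$ around the origin.

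**Assumption 2 (Functions).** The functions $f_t,g_t$ are fixed before the game, and are convex and $1$-Lipschitz on $\mathcal X$. Each $f_t$ is $\sigma$-strongly convex for a known $\sigma\ge0$.

**Assumption 3 (Feasibility).** Some point of $\mathcal X$ satisfies all $T$ constraints.

These assumptions imply $\sigma\le2$ and $g_t\le1$. Other diameters and Lipschitz constants follow by scaling.

### 2.3 Feedback and performance metrics

In each round the learner simultaneously chooses $x_t$ and $k$ probes in $\mathcal X$. It then observes the exact values of $f_t$ and $g_t$ at these $k+1$ points. Let $x^\star$ minimize $\sum_tf_t$ subject to all the constraints, and put
$$R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad V_T=\sum_{t=1}^T[g_t(x_t)]_+ .$$

### 2.4 Directional derivative estimator

A probe in direction $z$ from a point $x$ yields
$$D\phi(z)=\frac{|z|}{\delta}\Big(\phi\big(x+\delta z/|z|\big)-\phi(x)\Big),\qquad D\phi(0)=0 .$$

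**Lemma 1.** *Let $x$ be uniform in a ball of radius $r>\delta$. Let $\phi$ be convex and $1$-Lipschitz on the concentric ball of radius $r+\delta$. Then $\mathbb E|D\phi(z)-\langle\nabla\phi(x),z\rangle|\le2d\delta|z|/r$ for every fixed $z$.*

*Proof.* By convexity, the difference almost surely lies between $0$ and $\langle\nabla\phi(x+\delta z/|z|)-\nabla\phi(x),z\rangle$. The laws of the two arguments are at total variation distance at most $1-(1-\delta/r)^d\le d\delta/r$. ∎

## 3 Proposed Algorithm

The algorithm is follow-the-regularized-leader over distributions on a net, and it plays near their mean. Several ingredients have precedents:

- Weighted sums of entropies at several resolutions appear in Asadi and Abbe (2020).
- The Gaussian observations below are those of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).
- The phases combine the exponential weighting of violation in Sinha and Vaze (2024) with restarts paid for by negative regret, as in Bubeck et al. (2021).

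**Parameters.** For sufficiently large absolute constants $C_0$ and then $C_1$, set
$$L=\lceil2\log_2(4dT)\rceil,\quad \varepsilon=2^{-L},\quad J=1+\lceil\tfrac12\log_2m\rceil,\quad N=J(L+1),\quad \delta=\rho(dT)^{-C_1},$$
$$b_j=2^{1-j},\qquad \Gamma_j=C_0JNn\,b_j\quad(j\le J),\qquad \tau_j^2=\frac{4^{-j}}{8L}\quad(j<J),\qquad \tau_J=0 .$$
Note that $1/(2\sqrt m)<b_J\le1/\sqrt m$. Let $\mathcal N\subseteq(1-\varepsilon)\mathcal X$ be an $\varepsilon$-net of that set with at most $(3/\varepsilon)^d$ points.

**Regularizer.** For a distribution $q$ on $\mathcal N$, draw $y\sim q$ and an independent standard Brownian motion $Z$ in $\mathbb R^d$. Put $Y_j=y+Z(\tau_j^2)$. Then $y=Y_J\to Y_{J-1}\to\dots\to Y_1$ is a Markov chain whose transitions do not depend on $q$. We write $\mathbb E_q$ for expectation over this chain only, and $K_jq$ for the law of $Y_j$.

Let $Q_j$ be the centered Gaussian with covariance $\tau_j^2I$ for $j<J$, and let $Q_J$ be uniform on $\mathcal N$. Define
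$$B=\sum_{j<J}\frac{\Gamma_j}{2\tau_j^2}+\Gamma_J\,d\log\frac3\varepsilon,\qquad 
\Psi(q)=\sum_{j=1}^J\Gamma_j\,\mathrm{KL}(K_jq\,\|\,Q_j)+\frac B2|\mu(q)|^2 .$$
The first part of $B$ is $O(JNnL\sqrt m)$ and the second is $O(JNnLd/\sqrt m)$. Hence
$$\Psi\ge0,\qquad \Psi(\mathbf 1_y)\le\tfrac32B,\qquad 3\le B=O\big(J^2L^2d^2/k^{3/2}\big).\tag{1}$$

**Probes.** Let $p$ be the current distribution and $\mu=\mu(p)$. Define
$$\bar y_0=\mu,\qquad \bar y_j=\mathbb E_p[y\mid Y_j],\qquad \Delta_j=\bar y_j-\bar y_{j-1},\qquad \Sigma_j=\mathbb E_p[\Delta_j\Delta_j^\top].$$
The points $\bar y_j$ form a path in $\mathcal X$ from $\mu$ to $y$. We regard them as fixed functions of the $Y_j$, computed from $p$, even inside $\mathbb E_q$.

For $l\le L$, let $P_{jl}$ project onto the eigenspaces of $\Sigma_j$ with eigenvalues in $(2^{-l},2^{1-l}]$. Let $P_{j,L+1}$ project onto the remaining eigenspaces, whose eigenvalues are at most $\varepsilon$.

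For each $i\in[m]$, independently draw standard Gaussians $z_i,z_i'\in\mathbb R^d$ and $\zeta_i\in\mathbb R$, and a uniform pair $(j_i,l_i)\in[J]\times[L+1]$. The $2m\le k$ probe directions are $z_i$ and $u_i=P_{j_il_i}z_i'$.

**Surrogates.** From the answers, form
$$\hat c=\frac1m\sum_iDf_t(z_i)\,z_i,\qquad \hat a_j=\frac Nm\sum_{i:\,j_i=j}Dg_t(u_i)\,u_i,$$
$$\chi(w)=\operatorname{clip}\Big(\frac1{\sqrt m}\sum_iDg_t(z_i)\big(\langle z_i,w\rangle+\sqrt{1-|w|^2}\,\zeta_i\big)\Big)\qquad(|w|\le1),$$
$$\xi_j=\langle\hat a_j,\Delta_j\rangle\int_0^1\big(2+\chi(\bar y_{j-1}+\lambda\Delta_j-\mu)\big)\,d\lambda .$$
The surrogate constraint and loss are
$$\tilde g_t(q)=\mathbb I\{g_t(x_t)>0\}\sum_{j=1}^J\mathbb E_q\xi_j,\qquad 
\tilde f_t(q)=\langle\hat c,\mu(q)-\mu\rangle+\frac\sigma2|\mu(q)-\mu|^2.\tag{2}$$

The quantity $\chi(w)$ is a noisy sign of $\langle\nabla g_t(x_t),w\rangle$. The padding by $\zeta_i$ makes its mean depend on $w$ only through that inner product. As a result, the integrals telescope in expectation.

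Finally, let $S=\sqrt{nT}$ if $\sigma=0$, and $S=n(1+\log T)/\sigma$ otherwise. In both cases $S\ge1$. Phase $h$ weights the loss by $\eta_h=2^{-h}B/S$.

> **Algorithm 1.** Multiscale probing for BCO with hard constraints
>
> Set $h=0$ and $\Phi=\Psi$. For $t=1,\dots,T$:
> 1. Let $p_t$ minimize $\Phi$ over distributions on $\mathcal N$, and let $\mu_t=\mu(p_t)$.
> 2. Draw $x_t$ uniformly from the ball of radius $\varepsilon\rho/2$ around $\mu_t$.
> 3. Independently of $x_t$, draw the probe directions for $p=p_t$. Play $x_t$ and make the probes.
> 4. Add $\tilde g_t+\eta_h\tilde f_t$ to $\Phi$.
> 5. If the violation accumulated in phase $h$ is at least $16B$, increase $h$ by one and reset $\Phi=\Psi$.

All queries lie in $\mathcal X$, because $\mu_t\in(1-\varepsilon)\mathcal X$ and $\delta\le\varepsilon\rho/4$.

## 4 Theoretical Analysis

The *ideal* surrogates of round $t$ are obtained from (2) by replacing each $D\phi(z)$ with $\langle\nabla\phi(x_t),z\rangle$. Both quantities are at most $|z|$ in absolute value, $\operatorname{clip}$ is Lipschitz, and $\eta_h\le B$. So the replacement changes $\tilde g_t+\eta_h\tilde f_t$, uniformly in $q$, by at most the sum of the probe errors times a polynomial in $d$, $L$ and the norms of the Gaussian draws.

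These draws are independent of $x_t$. By Lemma 1, the expected change given the past is at most $\mathrm{poly}(d,L)\,\delta/(\varepsilon\rho)$. For $C_1$ large enough, therefore,
$$\mathbb E\big[\|\text{actual}-\text{ideal}\|_\infty\ \big|\ \text{past}\big]\le1/T.\tag{3}$$

In Lemmas 2 and 3 we fix the past and $x_t$, and we use the ideal surrogates. There $\mathbb E$ denotes expectation over the probes. Write $p=p_t$, $\mu=\mu_t$, and
$$a=\nabla g_t(x_t),\qquad r_j=\langle a,\Delta_j\rangle,\qquad \psi(u)=\int_0^{|u|}\min\{1,\sqrt m\,\lambda\}\,d\lambda,\qquad G=\mathbb E_p\,\psi(\langle a,y-\mu\rangle).$$

**Lemma 2.** *The following hold.*

1. *There is an odd continuous function $\bar\chi$ on $[-|a|,|a|]$ with $\mathbb E\chi(w)=\bar\chi(\langle a,w\rangle)$. Its primitive $H(u)=\int_0^u\bar\chi$ satisfies $c\,\psi(u)\le H(u)\le|u|$.*
2. *$\mathbb E_p\big[r_j^2e^{|r_j|/b_j}\big]\le48b_jG+6\varepsilon$.*
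3. *$\mathbb E\,\mathbb E_p\big[\cosh(3\langle\hat a_j,\Delta_j\rangle/\Gamma_j)-1\big]\le CNn(b_jG+\varepsilon)/\Gamma_j^2$.*

*The constants $c,C$ do not depend on $C_0\ge12$.*

The proof is in Appendix A. The next lemma shows that the nonlinear term $H$ pays for all the estimation noise.

**Lemma 3 (Self-bounding property).** *Suppose $g_t(x_t)>0$. Then for every $y\in\mathcal N$,*
$$\mathbb E\,\tilde g_t(\mathbf 1_y)=2\langle a,y-\mu\rangle+H(\langle a,y-\mu\rangle).\tag{4}$$
*Moreover,*
$$\mathbb E\min_q\Big\{\tilde g_t(q)+\sum_j\Gamma_j\,\mathrm{KL}(K_jq\,\|\,K_jp)\Big\}\ge-\frac1T.\tag{5}$$

*Proof.* We have $\mathbb E\hat a_j=\sum_lP_{jl}a=a$, and $\hat a_j$ is independent of $\chi$. Put $U_j=\langle a,\bar y_j-\mu\rangle$. Along every realization of the chain,
$$\mathbb E\xi_j=r_j\int_0^1\big(2+\bar\chi(U_{j-1}+\lambda r_j)\big)d\lambda=2(U_j-U_{j-1})+H(U_j)-H(U_{j-1}).$$
Summing over $j$ gives (4). Averaging (4) over $y\sim p$ removes the linear term, so
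$$\mathbb E\,\tilde g_t(p)\ge cG.\tag{6}$$

The variable $\xi_j$ depends on the chain only through $(Y_{j-1},Y_j)$, or through $Y_1$ when $j=1$. The transition from $Y_j$ to $Y_{j-1}$ is the same under $q$ and $p$. Hence the divergence between the two laws of this pair equals $\mathrm{KL}(K_jq\|K_jp)$. The Donsker–Varadhan inequality gives
$$\begin{aligned}
\mathbb E_q\xi_j+\Gamma_j\mathrm{KL}(K_jq\|K_jp)&\ge-\Gamma_j\log\mathbb E_pe^{-\xi_j/\Gamma_j}\\
&\ge\mathbb E_p\xi_j-2\Gamma_j\,\mathbb E_p\big[\cosh(\xi_j/\Gamma_j)-1\big].
\end{aligned}$$
The second line uses $\log x\le x-1$ and $e^{-x}-1+x\le2(\cosh x-1)$. It no longer involves $q$.

Since $|\xi_j|\le3|\langle\hat a_j,\Delta_j\rangle|$, Lemma 2(3) and (6) show that the left side of (5) is at least
$$cG-\sum_{j=1}^J\frac{2CNn(b_jG+\varepsilon)}{\Gamma_j}\ \ge\ cG-\frac{2C}{C_0}\big(G+2\sqrt m\,\varepsilon\big).$$
For large $C_0$ this is at least $-\sqrt m\,\varepsilon\ge-1/T$. ∎

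Let $R^{(h)}$ and $V^{(h)}$ be the regret against $x^\star$ and the violation in phase $h$. Let $\pi_h$ be the probability that this phase contains at least one round.

**Lemma 4.** *For every $h\ge0$, $\ \mathbb E[V^{(h)}+\eta_hR^{(h)}]\le4B\pi_h$.*

*Proof.* Condition on the history at the start of the phase, and write $\eta=\eta_h$. Let $t$ be the $\nu$-th round of the phase. Let $\Phi_t$ and $\Phi_t^+$ be the objective before and after step 4.

*Change in the minimum.* The minimizer $p_t$ has full support, because the entropy at level $J$ has inward slope $-\infty$ at the boundary and all other terms are finite and convex. We claim that
$$\Phi_t(q)-\Phi_t(p_t)=\sum_j\Gamma_j\mathrm{KL}(K_jq\|K_jp_t)+\frac{B+\eta\sigma(\nu-1)}2|\mu(q)-\mu_t|^2 .$$
Indeed, the two sides differ by an affine function of $q$ that vanishes at $p_t$. By data processing, the right side is $O(|q-p_t|^2)$ near $p_t$. Since $p_t$ is an interior minimizer, the affine function is zero.

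Now add the surrogates and minimize the entropic and quadratic parts separately. The quadratic part is at least $-\eta^2|\hat c|^2/(2(B+\eta\sigma\nu))$. The ideal $\hat c$ has $\mathbb E|\hat c|^2\le1+(d+1)/m\le2n$. By (3) and (5),
$$\mathbb E\big[\min\Phi_t^+-\min\Phi_t\ \big|\ \text{past}\big]\ge-\frac2T-\frac{\eta^2n}{B+\eta\sigma\nu}.\tag{7}$$
Over $\nu\le T$, the last fractions sum to at most $\eta^2nT/B\le B$ if $\sigma=0$. They sum to at most $\eta n(1+\log T)/\sigma\le B$ if $\sigma>0$.

*Value at the comparator.* Choose $y^\star\in\mathcal N$ within $2\varepsilon$ of $x^\star$. Then $y^\star-\mu_t$ is within $3\varepsilon$ of $x^\star-x_t$. Convexity and $g_t(x^\star)\le0$ give
$$\langle\nabla g_t(x_t),y^\star-\mu_t\rangle\le-g_t(x_t)+3\varepsilon .$$
The function $2u+|u|$ is increasing, $3$-Lipschitz, and equal to $u$ for $u\le0$. So by (4), the ideal $\tilde g_t(\mathbf 1_{y^\star})$ has mean at most $-[g_t(x_t)]_++9\varepsilon$ given $x_t$. By $\sigma$-strong convexity and $\sigma\le2$, the ideal $\tilde f_t(\mathbf 1_{y^\star})$ has mean at most $f_t(x^\star)-f_t(x_t)+9\varepsilon$ given $x_t$. Returning to the actual surrogates costs $1/T$, by (3).

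*Summation.* Whether round $t$ belongs to the phase is determined by the past, so these bounds and (7) can be summed over the phase. At its start $\min\Phi\ge0$, and at its end $\min\Phi\le\Phi(\mathbf 1_{y^\star})$. By (1), the conditional mean of $V^{(h)}+\eta R^{(h)}$ is at most
$$\tfrac32B+B+3+9\varepsilon T(1+\eta)\le4B,$$
where we used $\eta\le B$, $B\ge3$ and $\varepsilon T\le1/64$. ∎

### 4.1 Convex loss function case

**Theorem 1.** *Under Assumptions 1–3 with $\sigma=0$, Algorithm 1 satisfies*
$$\mathbb ER_T\le7\sqrt{\frac{dT}k},\qquad \mathbb EV_T\le C\,\frac{d^2}{k^{3/2}}\,\log^2k\,\log^3(dT).$$

*Proof.* **Part (i): regret.** Phase $h+1$ starts only if $V^{(h)}\ge16B$, so $\mathbb EV^{(h)}\ge16B\pi_{h+1}$. Lemma 4 then gives
$$\mathbb ER^{(h)}\le4S\big(2^h\pi_h-2\cdot2^{h+1}\pi_{h+1}\big).$$
Let $\Lambda=\sum_h2^h\pi_h$. This is a finite sum, and $\pi_0=1$. Summing over $h$,
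$$\mathbb ER_T\le4S(2-\Lambda)\le4S.\tag{8}$$
Since $m\ge k/3$, we have $4S\le7\sqrt{dT/k}$.

**Part (ii): violation.** We always have $R_T\ge-T$, so (8) implies $\Lambda\le2+T/4$. The index $I$ of the last nonempty phase satisfies $\mathbb E2^I\le\Lambda$. By Jensen's inequality, $\mathbb EI\le\log_2(2+T/4)$. Each phase contributes at most $16B+1$ to the violation, so
$$\mathbb EV_T\le(16B+1)\big(1+\log_2(2+T/4)\big).$$
The claim follows from (1). ∎

**Remark 1.** Every probe is within $\delta\le1/T$ of the decision. Averaging either metric over all queried points therefore changes it by at most $1$.

### 4.2 Strongly convex loss function case

**Theorem 2.** *Under Assumptions 1–3 with $\sigma>0$, Algorithm 1 satisfies the violation bound of Theorem 1, and*
$$\mathbb ER_T\le\frac{12\,d\,(1+\log T)}{k\sigma}.$$

*Proof.* Inequality (8) and Part (ii) above use only Lemma 4 and $S\ge1$. Substitute $S=n(1+\log T)/\sigma$. ∎

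### 4.3 Lower bound

**Theorem 3.** *Let $\mathcal X$ be the Euclidean ball of diameter $1$ and let $f_t\equiv0$. For every randomized learner with $k$ probes, there are affine constraints satisfying Assumptions 2 and 3 for which*
$$\mathbb EV_T\ge c\,\min\Big\{T,\ \sqrt{\frac{dT}k},\ \frac{d^2}{k^{3/2}}\Big\}.$$

The proof is in Appendix B. It allows the probes to lie anywhere in $\mathcal X$.

**Remark 2.** For $T\ge d^3/k^2$ the minimum is its last term, which matches Theorem 1. The first term is a trivial upper bound.

The middle term is attained up to $\log T$ by a simpler variant. Take $\sigma=0$, delete the entropies from $\Psi$, and set $B=S=\sqrt{nT}$. In violated rounds, define $\tilde g_t$ from $g_t$ just as $\tilde f_t$ is defined from $f_t$. The quadratic part of the proof of Lemma 4 then gives that lemma with $8B$ in place of $4B$. With restart threshold $32B$, the proof of Theorem 1 yields regret at most $8S$ and violation $O(S\log(2T))$.

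Thus Theorem 3 gives the minimax violation, up to logarithms, for every horizon.

## 5 Conclusion and Future Directions

With $k$ probes of each constraint, the minimax hard violation grows like $\sqrt{dT/k}$ until $T\approx d^3/k^2$. It then stays at $d^2/k^{3/2}$, up to logarithms, and this level is compatible with optimal regret.

Our algorithm maintains a distribution on an exponentially large net, and we do not know whether the gain $k^{3/2}$ is attainable in polynomial time. The logarithmic factors are not optimized. Adaptive adversaries, and probes chosen one after another within a round, are not treated here.

## Appendix A. Proof of Lemma 2

**First claim.** Let $u=\langle a,w\rangle$ and $X_i=\langle z_i,w\rangle+\sqrt{1-|w|^2}\,\zeta_i$. Then $X_i$ is standard Gaussian and has covariance $u$ with $\langle a,z_i\rangle$. In distribution we may write
$$\langle a,z_i\rangle=uX_i+\sqrt{|a|^2-u^2}\,X_i',$$
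where the $X_i'$ are independent standard Gaussians. So $\mathbb E\chi(w)$ is an odd continuous function $\bar\chi(u)$ with $|\bar\chi|\le1$.

Let $u\ge0$ and $R^2=\sum_iX_i^2$. Given the $X_i$, the argument of $\operatorname{clip}$ has the law of $uR^2/\sqrt m+\beta\gamma$, where $\gamma$ is standard Gaussian and $0\le\beta\le R/\sqrt m$. The conditional mean of $\chi(w)$ is therefore
$$\int_0^{uR^2/\sqrt m}\Pr(|x+\beta\gamma|<1)\,dx\ \ge0 .$$
The event $m/2\le R^2\le4m$ has probability bounded below uniformly in $m$. On it, the integrand is at least $\Pr(|\gamma|<1/4)$ for $0\le x\le1/2$. Hence $\bar\chi(u)\ge c\min\{1,\sqrt m\,u\}$. Integrating proves the claim.

**Second claim.** The function $\psi$ is even and convex, with $\psi(2u)\le4\psi(u)$. Write $r_j=U_j-U_{j-1}$ with $U_j=\langle a,\bar y_j-\mu\rangle$. Each $U_j$ is a conditional expectation of $\langle a,y-\mu\rangle$, so Jensen's inequality gives
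$$\mathbb E_p\psi(r_j)\le2\mathbb E_p\psi(U_j)+2\mathbb E_p\psi(U_{j-1})\le4G .$$
Also $\psi(r)\ge\frac12\min\{\sqrt m\,r^2,|r|\}$ and $m^{-1/2}<2b_j$. Thus $r^2\le4b_j\psi(r)$ for $|r|\le b_j$, and the event $|r_j|\le b_j$ contributes at most $16e\,b_jG\le48b_jG$. This settles $j=1$, because $|r_j|\le1$ always.

For $j\ge2$, draw $y'$ from the posterior of $y$ given $Y_{j-1}$, conditionally independently of the rest of the chain. By the Markov property, $\Delta_j=\mathbb E_p[y-y'\mid Y_{j-1},Y_j]$. Both $Y_{j-1}-y$ and $Y_{j-1}-y'$ are centered Gaussians with covariance $\tau_{j-1}^2I$. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E_pe^{\theta r_j}\le e^{2\theta^2\tau_{j-1}^2}\qquad(\theta\in\mathbb R).$$
Take $\theta=2L/b_j$ and recall that $\tau_{j-1}^2=b_j^2/(8L)$. The event $|r_j|>b_j$ contributes at most
$$e^{1-\theta b_j}\,\mathbb E_pe^{\theta|r_j|}\le2e^{1-L}\le6\varepsilon .$$

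**Third claim.** First fix $\Delta_j$, and put $v=N\sum_l|P_{jl}a|^2|P_{jl}\Delta_j|^2\le N$. Then $\langle\hat a_j,\Delta_j\rangle$ is the average of $m$ independent copies of
$$X=N\,\mathbb I\{j_1=j\}\,\langle a,u_1\rangle\langle u_1,\Delta_j\rangle .$$
We have $\mathbb EX=r_j$. Cauchy–Schwarz and the Gaussian moments give $\mathbb E|X|^\ell\le2^\ell\ell!\,N^{\ell-2}v$ for $\ell\ge2$.

Let $\theta=\pm3/\Gamma_j$. Since $\Gamma_j\ge C_0N/\sqrt m$, $\Gamma_j\ge C_0b_j$ and $C_0\ge12$,
$$|\theta|N/m\le\tfrac14,\qquad 8\theta^2v/m\le\tfrac12,\qquad |\theta|\le1/b_j .$$
Expanding the exponential gives $\mathbb Ee^{\theta X/m}\le1+\theta r_j/m+8\theta^2v/m^2$. Therefore
$$\mathbb E\cosh(\theta\langle\hat a_j,\Delta_j\rangle)-1\le\cosh(\theta r_j)\,e^{8\theta^2v/m}-1\le\theta^2\Big(r_j^2e^{|r_j|/b_j}+\frac{16v}m\Big).$$

It remains to average over $\Delta_j$. Within each of the first $L$ spectral blocks, the eigenvalues of $\Sigma_j$ differ by a factor of at most $2$. Hence
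$$\mathbb E_pv=N\sum_l|P_{jl}a|^2\operatorname{tr}(P_{jl}\Sigma_j)\le Nd\,(2a^\top\Sigma_ja+\varepsilon)=Nd\,(2\mathbb E_pr_j^2+\varepsilon).$$
The second claim now completes the proof. ∎

## Appendix B. Proof of Theorem 3

We work on the unit ball, which changes only the constant. We construct a random instance independently of the learner. We may therefore fix the learner's randomness and bound the average violation. Put $s=\lfloor d/2\rfloor$ and $K=k+1$.

Suppose first that $K+1>s/2$, or that $d$ is below a large absolute constant. Then $d/k=O(1)$, and it suffices to force violation $\sqrt{T_0}$ with $T_0=\min\{T,d\}$. Take independent uniform signs $\varsigma_t$. Use $g_t(x)=T_0^{-1/2}-\varsigma_t\langle e_t,x\rangle$ for $t\le T_0$, and $g_t=0$ afterwards. The point $T_0^{-1/2}\sum_{t\le T_0}\varsigma_te_t$ is feasible, and $\mathbb Eg_t(x_t)=T_0^{-1/2}$ for $t\le T_0$, as required.

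From now on $s$ is large and $K+1\le s/2$.

**Part (i): the instance.** Set $\beta=1/200$, $c_1=\beta^2/8$, and
$$T_0=\min\{T,\lfloor c_1s^3/K^2\rfloor\},\qquad \alpha^2=\min\{s,\ c_1s^2/(KT_0)\}.$$
Then
$$K/s\le\alpha^2\le s,\qquad \alpha^2KT_0\le c_1s^2.\tag{9}$$
Write $x=(x',x'')\in\mathbb R^s\times\mathbb R^s$, ignoring one coordinate if $d$ is odd. Let $\theta,\omega_t\in\mathbb R^s$ and $W\in\mathbb R^{s\times s}$ have independent standard Gaussian entries. For $t\le T_0$, put
$$g_t^0(x)=\frac\alpha{\sqrt s}\Big(\frac15-\frac{\langle\theta,x'\rangle}{\sqrt s}\Big)+\frac1s\big\langle\omega_t,\sqrt s\,x''-Wx'\big\rangle .$$
We first run the learner on these functions, extending its rule arbitrarily to inadmissible feedback. We will show that
$$\mathbb E\langle\theta,x_t'\rangle\le\sqrt s/10\qquad(t\le T_0).\tag{10}$$

Since $g_t^0$ is linear up to a known constant, it suffices to reveal its values on a maximal linearly independent subset of the round's $K$ points. Let the columns of $U'$ and $U''$ be the two halves of these points. The feedback is equivalent to
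$$-\alpha U'^\top\theta+M^\top\omega_t,\qquad M=\sqrt s\,U''-WU'.$$

Because the points are independent and $K\le s$, the matrix $M$ has full column rank for some $W$, and hence for Lebesgue-almost every $W$. By induction on $t$, the posterior of $(\theta,W)$ is absolutely continuous, and the feedback given $(\theta,W)$ and the past is almost surely a nondegenerate Gaussian.

Add independent Gaussian noise with covariance $\kappa I$ to each feedback vector. As $\kappa\downarrow0$, the joint law of $(\theta,W)$ and the transcript converges in total variation to the original one. This follows by coupling round by round and using dominated convergence. Since $|\langle\theta,x_t'\rangle|\le|\theta|$, it suffices to prove (10) for $\kappa>0$.

The feedback now has covariance $\Omega=M^\top M+\kappa I$. Every posterior density is smooth and positive, with Gaussian decay and a score of polynomial growth. This justifies the integrations by parts below.

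**Part (ii): information gained in one round.** Let $\mathbb E_t$ denote expectation given the history before round $t$. Let $S_0$ be the gradient of the posterior log-density with respect to $\theta$. For $i\in[s]$, let $S_i$ be its gradient with respect to row $i$ of $W$. Define
$$A_t=\mathbb E_t\Big[S_0S_0^\top+\frac\beta s\sum_{i=1}^sS_iS_i^\top\Big],\qquad A_1=(1+\beta)I .$$
Integration by parts gives $\mathbb E_t[(\theta-\mathbb E_t\theta)S_0^\top]=-I$. So $A_t$ is invertible, and the matrix Cauchy–Schwarz inequality gives
$$\operatorname{Cov}_t(\theta)\succeq(\mathbb E_tS_0S_0^\top)^{-1}\succeq A_t^{-1}.\tag{11}$$

The Fisher information of the new feedback about $\theta$ is $\alpha^2U'\Omega^{-1}U'^\top$.

For $W$, let $v_i$ be row $i$ of $M$, written as a column. Moving row $i$ of $W$ in direction $w$ changes $v_i$ at rate $-b$, where $b=U'^\top w$. It changes $\Omega$ at rate $\dot\Omega=-(bv_i^\top+v_ib^\top)$. The Fisher information in this direction is
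$$\tfrac12\operatorname{tr}\big((\Omega^{-1}\dot\Omega)^2\big)\le2\,(b^\top\Omega^{-1}b)\,(v_i^\top\Omega^{-1}v_i),$$
and $\sum_iv_i^\top\Omega^{-1}v_i\le K$.

The new posterior score is the old score plus the score of the new likelihood. The latter has mean zero given $(\theta,W)$ and the past. Since $2\beta K/s\le\alpha^2$ by (9), we obtain
$$\mathbb E_tA_{t+1}\preceq A_t+2\alpha^2\,U'\,\mathbb E_t[\Omega^{-1}]\,U'^\top .$$
Put $Q=U'^\top A_t^{-1}U'$ and $q_t=\mathbb E_t\operatorname{tr}(Q\Omega^{-1})$. By concavity of $\log\det$,
$$\mathbb E_t\log\det A_{t+1}\le\log\det A_t+2\alpha^2q_t.\tag{12}$$

**Part (iii): a matrix Hardy inequality.** We claim that, whatever the probes,
$$q_t\le\frac{4K}{\beta s}.\tag{13}$$
Consider the vector fields $\varphi_i=A_t^{-1}U'\Omega^{-1}v_i$. By the derivatives just computed, the divergence of $\varphi_i$ with respect to row $i$ of $W$ is
$$-\operatorname{tr}(Q\Omega^{-1})+(v_i^\top\Omega^{-1}v_i)\operatorname{tr}(Q\Omega^{-1})+v_i^\top\Omega^{-1}Q\Omega^{-1}v_i .$$
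Since $\sum_iv_iv_i^\top\preceq\Omega$,
$$\sum_i|A_t^{1/2}\varphi_i|^2=\sum_iv_i^\top\Omega^{-1}Q\Omega^{-1}v_i\le\operatorname{tr}(Q\Omega^{-1}).$$
So the divergences sum to at most $-(s-K-1)\operatorname{tr}(Q\Omega^{-1})$.

Let $\Pi$ project onto the range of $A_t^{-1/2}U'$. This range contains every $A_t^{1/2}\varphi_i$ and has dimension at most $K$. The definition of $A_t$ gives
$$\sum_i\mathbb E_t|\Pi A_t^{-1/2}S_i|^2\le sK/\beta .$$
Integration by parts and Cauchy–Schwarz now yield
$$(s-K-1)\,q_t\le\sum_i\mathbb E_t\langle\varphi_i,S_i\rangle\le\sqrt{q_t\cdot sK/\beta}.$$
As $s-K-1\ge s/2$, this proves (13).

Combining (9), (12) and (13), for every $t\le T_0$,
$$\mathbb E\log\det A_t\le\beta s+\frac{8\alpha^2KT_0}{\beta s}\le2\beta s .$$
By (11), the AM–GM inequality and Jensen's inequality,
$$\mathbb E\operatorname{tr}\operatorname{Cov}_t(\theta)\ge s\,\mathbb E(\det A_t)^{-1/s}\ge se^{-2\beta}\ge s(1-2\beta).$$
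Therefore $\mathbb E|\mathbb E_t\theta|^2\le2\beta s=s/100$. Since $x_t'$ is determined by the past and $|x_t'|\le1$, (10) follows.

**Part (iv): an admissible instance.** The vector $\omega_t$ is independent of $(\theta,W,x_t)$. So (10) gives $\mathbb Eg_t^0(x_t)\ge\alpha/(10\sqrt s)$.

Let $\mathcal E$ be the event that
$$0.8\sqrt s\le|\theta|\le2\sqrt s,\qquad \|W\|_{\rm op}\le3\sqrt s,\qquad \max_{t\le T_0}|\omega_t|\le2\sqrt s .$$
Gaussian concentration gives $\Pr(\mathcal E^c)\le Cs^3e^{-cs}$. On $\mathcal E$, every $g_t^0$ is $10$-Lipschitz. Also on $\mathcal E$, the point
$$x'=\frac{\theta}{4|\theta|},\qquad x''=\frac{Wx'}{\sqrt s}$$
has norm at most $\sqrt{10}/4<1$ and satisfies every constraint $g_t^0\le0$.

Use $g_t=g_t^0/10$ when $\mathcal E$ holds and $t\le T_0$, and $g_t=0$ otherwise. This instance satisfies Assumptions 2 and 3. On $\mathcal E$, its first $T_0$ rounds coincide with the run analyzed above, up to the known scaling of the feedback.

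We have $\mathbb E\sup_{|x|\le1}|g_t^0(x)|^2\le C$ and $\alpha/\sqrt s\ge1/s$. By Cauchy–Schwarz, for large $s$,
$$\mathbb EV_T\ge\frac{T_0}{10}\Big(\frac\alpha{10\sqrt s}-C\sqrt{\Pr(\mathcal E^c)}\Big)\ge\frac{T_0\,\alpha}{200\sqrt s}=\frac1{200}\min\Big\{T_0,\sqrt{\frac{c_1sT_0}K}\Big\}.$$
If $T_0=T$, this is of order $\min\{T,\sqrt{dT/k}\}$. Otherwise $T_0$ is of order $d^3/k^2$, and the bound is of order $d^2/k^{3/2}$. ∎
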